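\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\YY}{\mathcal Y}
\newcommand{\MM}{\mathcal M}
\newcommand{\JJ}{\mathcal J}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}

\title{Bounds on inequality with arbitrary interval data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banks, Glinnan and Komarova prove a $\sqrt n$ limit theorem for sharp bounds on inequality indices when the bounds can be reduced to regular programs with a bounded number of support points. We prove such a theorem for arbitrary distributions of intervals under a moment condition. Without auxiliary information, no rank, slack or separation condition is needed. With linear auxiliary information, a Slater condition suffices for the Gini, generalized entropy, Atkinson and Kolm indices. In the first case, every bound for these indices is estimated efficiently with a normal limit, apart from the lower Gini bound at an explicit tie. The $m$-out-of-$n$ bootstrap fails near that tie, and we give uniformly valid confidence bounds. For Schur-convex linear-fractional indices, one linear program gives the exact sample upper bound even when intervals overlap.

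\begin{description}
\item[Keywords:] Gini coefficient, Interval data, Partial identification, Random sets, Directional differentiability, Uniform inference.
\end{description}
\end{abstract}

\section{Introduction}

Income and wealth are often recorded as intervals. A table may give only the number of households in each bracket. A respondent may answer a few threshold questions instead of naming an amount. A total may be assembled from components that are each known only within limits. An inequality index is then known only to lie between two sharp bounds, and those bounds must themselves be estimated.

\citet{BGK}, henceforth BGK, give the most general treatment of this problem that we know. They distinguish common brackets (Scenario~1) from overlapping intervals (Scenario~2). Their main statistical result, Propositions~4--6, is that the plug-in bounds have a $\sqrt n$ limit which the $m$-out-of-$n$ bootstrap estimates consistently. The proof reduces each bound to a program with a bounded number of support points. It assumes that such a reduction exists (their Assumption~5), that outcomes are bounded (Assumption~1), and that the reduced programs meet rank, slack and separation conditions (Assumptions~9 and~10). For the Gini coefficient it also rules out heaping of exact responses at the support points of an optimizer.

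These conditions exclude natural designs. Interval limits are continuously distributed when a bracketed component is added to a continuous one that is reported exactly. If all limits are continuously distributed, the distribution that maximizes the Gini coefficient has no atoms at all. The broad savings measure in BGK's own application is a sum of this kind, and its 714 intervals are of 199 distinct types.

This paper makes three contributions.

First, we prove the limit theorem and bootstrap validity for an arbitrary distribution of intervals, subject to a moment condition (Theorems~\ref{th:diff} and~\ref{th:limit}). In place of a finite-support reduction we use an inequality: the identified set of outcome distributions moves by no more than the bivariate survival function of the interval limits (Theorem~\ref{th:lip}). Auxiliary information such as bracket means or income shares is allowed. For the standard indices it needs only a Slater condition, because the upper bound is a convex problem under mixing of distributions and the lower bound is a convex problem under averaging of outcomes.

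Second, we determine when the limit is normal in the absence of auxiliary information (Theorem~\ref{th:normal}). It always is for the upper Gini bound and for both bounds on the generalized entropy, Atkinson and Kolm indices. These estimators are efficient and the ordinary bootstrap is valid. For the lower Gini bound we give a necessary and sufficient condition. Near its failure, a one-sided $m$-out-of-$n$ confidence bound can cover less than half the time, whatever its nominal level (Proposition~\ref{pr:fail}). We give confidence bounds that are valid uniformly (Theorem~\ref{th:unif}).

Finally, we show that the exact sample upper bound in Scenario~2 is the value of one linear program of polynomial size, for every Schur-convex linear-fractional index (Theorem~\ref{th:lp}). BGK's exact method in this scenario is specific to the Gini coefficient and uses exponential enumeration or mixed-integer programming.

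Some cases that BGK treat under their conditions remain outside our limit theory. We do not cover quantile ratios. Our auxiliary restrictions are finite in number and affine in the outcome within each observed group.

Section~\ref{sec:data} describes the data and the indices. Section~\ref{sec:comp} treats computation and Section~\ref{sec:asy} the limit theory. Section~\ref{sec:app} applies the theory to particular indices, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\paragraph{Related literature.}
Bounds from grouped data go back to \citet{Gastwirth}; see also \citet{Cowell}, and \citet{GNK} for the sampling theory of closed-form bounds. \citet{Stoye} bounds spread parameters by compressed and dispersed distributions. The clipped outcomes that give our lower bounds follow that idea and BGK's Proposition~3(a).

We describe the identified set by its support function, as is standard for random sets \citep{Artstein,BM}. The form of our derivative and the saddle-point step in its proof come from the perturbation theory of optimization problems \citep{Shapiro,BS}. What is new is the control of an infinite-dimensional feasible set under a possibly nonconcave objective (Theorem~\ref{th:lip} and Lemma~\ref{lem:move}). The step from differentiability to the bootstrap follows \citet{Dumbgen}, \citet{Shao} and \citet{FS}, as in BGK. \citet{BLM} give uniform inference for a broad class of latent-distribution models, but require finitely supported observables. That the $m$-out-of-$n$ bootstrap can lack uniformity is known from \citet{AG}. Taking a union of complete-data confidence intervals is also an established device \citep{VGKM}.

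Writing an ordered weighted sum as an assignment problem and dualizing it is a known technique \citep{CG}. We combine it with the choice of interval limits and with a ratio objective.

\section{Data Scenarios and Inequality Indices}\label{sec:data}

For each unit we observe $W=(X,L,U)$, with law $P$. The label $X$ takes finitely many values, and $[L,U]$ contains the outcome. The limits $L\le U$ are finite and lie in a closed interval $\YY\subseteq[0,\infty)$, possibly unbounded, whose smallest point is $\underline y$. Exact responses have $L=U$. A \emph{completion} is a random variable $Y$ with $L\le Y\le U$, possibly using additional randomization.

\begin{definition}[Scenarios]
In Scenario~1, $X$ names one of finitely many non-overlapping brackets and $[L,U]$ is that bracket. In Scenario~2, the law of $W$ is unrestricted.
\end{definition}

Write $\mu=EY$ and $S(y)=\Pr(Y>y)$. Our leading examples are as follows.

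\textbf{Rank-dependent indices.} These are $\mu^{-1}\int_0^\infty h(S(y))\,dy$, where $h\in C^1[0,1]$ is concave and $h(0)=0$. The Gini coefficient $G$ has $h(s)=s(1-s)$.

\textbf{Moment indices.} The generalized entropy index is $Ee_\beta(Y/\mu)$. Here $e_0(u)=-\log u$, $e_1(u)=u\log u$, and otherwise $e_\beta(u)=(u^\beta-1)/(\beta(\beta-1))$. The Atkinson index is $1-M_\beta/\mu$, where $M_\beta$ is the power mean of order $\beta<1$. The Kolm index is $\mu+\beta^{-1}\log Ee^{-\beta Y}$ with $\beta>0$.

\textbf{Hoover index.} This is $E(Y-\mu)_+/\mu$.

For these examples we assume $EL>0$, and also $\underline y>0$ when $\beta\le0$.

A sample index is \emph{linear-fractional} if $G_n(\mathbf y)=\mathbf r_1^\top\mathbf y^\uparrow/\mathbf r_2^\top\mathbf y^\uparrow$, where $\mathbf y^\uparrow$ is $\mathbf y$ sorted increasingly. The Gini coefficient, top shares and the Palma ratio are linear-fractional and Schur-convex.

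\section{Computation in Scenario 2}\label{sec:comp}

Let $\mathcal I=\prod_{i=1}^n[L_i,U_i]$ and $\mathbf c(v)=\mathbf r_1-v\mathbf r_2$. Define the clipped vector $\mathbf y(t)$ by $y_i(t)=\max\{L_i,\min(t,U_i)\}$.

\begin{theorem}\label{th:lp}
Let $G_n$ be linear-fractional with positive denominator on $\mathcal I$. Suppose it is Schur-convex on the nonnegative vectors at which its denominator is positive.
\begin{enumerate}
\item[(a)] The maximum of $G_n$ over $\mathcal I$ is the value of the linear program
\begin{equation}\label{eq:lp}
\begin{gathered}
\min_{v,\mathbf p,\mathbf q}\ v\qquad\text{subject to}\qquad \sum_ip_i+\sum_jq_j\le0,\\
p_i+q_j\ge c_j(v)L_i,\qquad p_i+q_j\ge c_j(v)U_i\qquad(1\le i,j\le n).
\end{gathered}
\end{equation}
One assignment problem then gives a maximizer with $y_i\in\{L_i,U_i\}$ for every $i$.
\item[(b)] The minimum is attained at $\mathbf y(t)$ for some $t\in\{L_1,U_1,\dots,L_n,U_n\}$.
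\end{enumerate}
\end{theorem}

The program has $2n+1$ variables and $2n^2+1$ constraints, so both bounds are exactly computable in polynomial time for rational inputs. Part~(a) also removes the exceptional coordinate in BGK's Theorem~3(a). Polynomial time cannot extend to all Schur-convex indices unless $\mathrm P=\mathrm{NP}$, since maximizing the variance over $\mathcal I$ is NP-hard \citep{Ferson}.

\section{Asymptotics of sharp bounds}\label{sec:asy}

\subsubsection*{Writing the problem using measures}

We write $\nu\phi$ for $\int\phi\,d\nu$. Fix $r>1$, with $r>\beta$ in the case of generalized entropy, and put $\omega(y)=(1+y-\underline y)^r$. Let $\mathcal Q$ be the set of laws $Q$ of $W$ with $Q\omega(U)<\infty$.

\paragraph{Population problem.}
For $Q\in\mathcal Q$, let $\MM(Q)$ be the set of laws of $(X,Y)$ over all completions of $W\sim Q$. Auxiliary information consists of $k\ge0$ restrictions
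\[
R(\nu,\theta):=\nu f_\theta\in\KK:=\{0\}^{k_1}\times(-\infty,0]^{k-k_1}.
\]
Here $f_\theta(x,y)\in\RR^k$ is affine in $y$ for each $x$, with coefficients that are continuously differentiable in $\theta\in\RR^d$. A bracket mean corresponds to $(y-\theta)\mathbf 1\{x=j\}$, and an income share to $y(\mathbf 1\{x\le j\}-\theta)$. Multipliers lie in $\KK^\circ=\RR^{k_1}\times[0,\infty)^{k-k_1}$.

The index $\JJ(\nu,\theta)$ may also depend on $\theta$. This allows estimated bracket limits $\underline a_x(\theta),\overline a_x(\theta)$ in Scenario~1. In that case take $[L,U]=\YY=[0,1]$ and evaluate the index at the outcome
\begin{equation}\label{eq:moving}
(1-Y)\,\underline a_X(\theta)+Y\,\overline a_X(\theta).
\end{equation}

For $\eta=(Q,\theta)$ and $F\in\{\JJ,-\JJ\}$, define
\[
\mathcal C(\eta)=\{\nu\in\MM(Q):R(\nu,\theta)\in\KK\},\qquad V(\eta)=\max_{\nu\in\mathcal C(\eta)}F(\nu,\theta).
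\]
The upper bound $V^{\sup}$ is $V$ for $F=\JJ$, and the lower bound $V^{\inf}$ is $-V$ for $F=-\JJ$. Write $\mathbf V=(V^{\inf},V^{\sup})$. The population input is $\eta_0=(P,\theta_0)$, and $\mathcal S$ is the set of maximizers of $F$ at $\eta_0$.

\paragraph{Sample problem.}
The estimator is $\mathbf V(\hat\eta)$. Usually $\hat\eta=(P_n,\hat\theta)$, where $P_n$ is the empirical law. This is BGK's continuous relaxation, in which a unit's mass may be split within its interval. We also treat the exact sample bounds, which assign one value to each unit.

\paragraph{Norms.}
For signed measures $H$ on values of $W$ and $\nu$ on values of $(X,Y)$, set
\[
\|H\|=\sup_{x,\ a\le b}\omega(b)\,|H(X=x,L\ge a,U\ge b)|,\qquad
\|\nu\|=\sup_{x,\ b}\omega(b)\,|\nu(X=x,Y\ge b)|,
\]
with $a,b\in\YY$. Let $\mathbb D$ be the closure of the span of $\mathcal Q$ in the first supremum norm, and let $\mathbb H=\mathbb D\times\RR^d$. Let $\TT$ be the space of functions $\phi(x,y)$ that are locally absolutely continuous in $y$ and have
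\[
\|\phi\|_*=\sum_x\Big(|\phi(x,\underline y)|+\int_\YY\frac{|\partial_y\phi(x,y)|}{\omega(y)}\,dy\Big)<\infty.
\]
Put $\phi^\vee(x,l,u)=\max_{l\le y\le u}\phi(x,y)$.

\subsubsection*{Regularity conditions}

\begin{assumption}\label{as:tail}
$EU^r<\infty$.
\end{assumption}

Fix $K>\|P\|$. Let $\MM_K$ be the set of probability measures with $\|\nu\|\le K$, with the topology of weak convergence. Call a functional $\Phi$ \emph{smooth at $\nu$}, with gradient $(\psi,\dot\Phi)\in\TT\times\RR^d$, if
\[
\Phi(\nu'',\theta'')-\Phi(\nu',\theta')=(\nu''-\nu')\psi+\dot\Phi^\top(\theta''-\theta')+o(\|\nu''-\nu'\|+|\theta''-\theta'|)
\]
as both arguments tend to $(\nu,\theta_0)$ in $\MM_K\times\RR^d$.

\begin{assumption}\label{as:index}
$F$ is continuous on a neighborhood of $\MM(P)\times\{\theta_0\}$ in $\MM_K\times\RR^d$. It is smooth at each $\nu\in\mathcal S$, and its gradients $(\psi_\nu,\dot F_\nu)$ are bounded over $\mathcal S$.
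\end{assumption}

The next condition matters only when there is auxiliary information. A functional is \emph{concave under mixing} if it is concave in $\nu$. It is \emph{concave under averaging} if it is concave in the random variable $Y$, over completions of the same $W$. For $\nu\in\mathcal S$, define the first-order multipliers
\begin{equation}\label{eq:Lambda}
\Lambda(\nu)=\{\lambda\in\KK^\circ:P(\psi_\nu-\lambda^\top f_{\theta_0})^\vee=\nu\psi_\nu\}.
\end{equation}

\begin{assumption}\label{as:aux}
The origin is interior to $\{R(\nu,\theta_0)-\kappa:\nu\in\MM(P),\ \kappa\in\KK\}$, and one of the following holds.
\begin{enumerate}
\item[(i)] There is a positive functional $B$, continuous near $\MM(P)\times\{\theta_0\}$ and smooth on $\mathcal S$, such that $B\cdot(F-v)$ is concave on $\MM(Q)$, under mixing or under averaging, for all $(Q,\theta,v)$ near $(P,\theta_0,V(\eta_0))$.
\item[(ii)] For each $\nu\in\mathcal S$, $\Lambda(\nu)$ has at most one element.
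\end{enumerate}
\end{assumption}

When $k=0$ the assumption holds trivially, through (ii). Its first clause is a Slater condition. It holds, for example, when the restrictions are means of brackets with positive probability and each mean lies strictly inside its bracket.

\begin{prop}\label{pr:index}
Under Assumption~\ref{as:tail}, the following hold for both $F=\JJ$ and $F=-\JJ$.
\begin{enumerate}
\item[(a)] Rank-dependent, generalized entropy, Atkinson and Kolm indices satisfy Assumption~\ref{as:index} and condition~(i). This remains true under \eqref{eq:moving} if the brackets are ordered and their limits are positive and continuously differentiable in $\theta$.
\item[(b)] A function of finitely many moments $\nu g_j$, $g_j\in\TT$, satisfies Assumption~\ref{as:index} if it is continuously differentiable near the moment vectors attained on $\MM(P)$.
\item[(c)] The Hoover index satisfies Assumption~\ref{as:index} if no optimizer has an atom at its own mean.
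\end{enumerate}
\end{prop}

The last condition concerns sampling. Let $\eta_m^*$ be the input recomputed from a resample of size $m$.

\begin{assumption}\label{as:clt}
The inputs $\hat\eta$ and $\eta_m^*$ lie in $\mathcal Q\times\RR^d$. For a tight centered Gaussian element $Z$ of $\mathbb H$, $\sqrt n(\hat\eta-\eta_0)\Rightarrow Z$, and $\sqrt m(\eta_m^*-\hat\eta)\Rightarrow Z$ conditionally in probability.
\end{assumption}

This holds under i.i.d.\ sampling and resampling with replacement if $EU^{2r}<\infty$ and $\hat\theta$ is a smooth function of sample means with finite variances. Indeed, the functions $\omega(b)\mathbf 1\{X=x,L\ge a,U\ge b\}$ form a pointwise measurable VC-subgraph class with envelope $\omega(U)$. Such a class is Donsker when its envelope is square integrable, and the bootstrap process then has the same limit \citep[Sections~2.5, 2.6 and~3.6]{VW}. We follow that book's measurability conventions. For the Gini and Theil indices, any moment of $U$ above the second is thus enough.

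\subsubsection*{Main results}

The first result shows that errors in the overlap inequalities do not accumulate, however many distinct intervals there are.

\begin{theorem}\label{th:lip}
For every $H$ in the span of $\mathcal Q$ and every $\phi\in\TT$,
\begin{equation}\label{eq:key}
|H\phi^\vee|\le\|H\|\,\|\phi\|_*.
\end{equation}
For all $Q,Q'\in\mathcal Q$, the Hausdorff distance between $\MM(Q)$ and $\MM(Q')$ in the norm $\|\cdot\|$ is at most $\|Q-Q'\|$.
\end{theorem}

The second bound is an equality for exact data. By \eqref{eq:key}, $H\phi^\vee$ extends continuously to all $H\in\mathbb D$. For $z=(H,\vartheta)\in\mathbb H$ and $\dot R_\nu=\nu\,\partial_\theta f_{\theta_0}$, put
\[
D_z(\nu,\lambda)=H(\psi_\nu-\lambda^\top f_{\theta_0})^\vee+\dot F_\nu^\top\vartheta-\lambda^\top\dot R_\nu\vartheta.
\]
Under Assumption~\ref{as:aux}(ii), let $\Lambda^*(\nu)=\Lambda(\nu)$. Under (i), let $\Lambda^*(\nu)=\{\xi/B(\nu,\theta_0):\xi\in\Xi\}$, where
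\[
\Xi=\{\xi\in\KK^\circ:F-\xi^\top R/B\le V(\eta_0)\ \text{on }\MM(P)\times\{\theta_0\}\}.
\]

\begin{theorem}\label{th:diff}
Let Assumptions~\ref{as:tail}--\ref{as:aux} hold. If $t_n\downarrow0$, $\eta_n\in\mathcal Q\times\RR^d$ and $(\eta_n-\eta_0)/t_n\to z$ in $\mathbb H$, then
\[
\frac{V(\eta_n)-V(\eta_0)}{t_n}\longrightarrow V'(z):=\sup_{\nu\in\mathcal S}\ \inf_{\lambda\in\Lambda^*(\nu)}D_z(\nu,\lambda).
\]
The map $V'$ is Lipschitz on $\mathbb H$.
\end{theorem}

Without restrictions or nuisance parameters, the derivative is simply $\sup_{\nu\in\mathcal S}H\psi_\nu^\vee$.

\begin{theorem}\label{th:limit}
Let Assumptions~\ref{as:tail}--\ref{as:clt} hold for $F=\JJ$ and $F=-\JJ$. Then
\[
\sqrt n\,[\mathbf V(\hat\eta)-\mathbf V(\eta_0)]\Rightarrow\mathbf V'(Z).
\]
If $m\to\infty$ and $m/n\to0$, then $\sqrt m\,[\mathbf V(\eta_m^*)-\mathbf V(\hat\eta)]\Rightarrow\mathbf V'(Z)$ conditionally in probability. The same holds for $m=n$ if $\mathbf V'$ is linear.

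Suppose also that $k=0$, the data are i.i.d.\ with $EU^{2r}<\infty$, and $\hat\eta=(P_n,\hat\theta)$. Then the exact sample bounds differ from $\mathbf V(\hat\eta)$ by $o_p(n^{-1/2})$. The exact bounds for a resample drawn with replacement differ from $\mathbf V(\eta_m^*)$ by $o_p(m^{-1/2})$.
\end{theorem}

\section{Applications}\label{sec:app}

In this section the data are i.i.d., and there are no labels, restrictions or nuisance parameters. We write $\psi_\nu$ for the gradient of $\JJ$, centered so that $\nu\psi_\nu=0$. It is the usual complete-data influence function. For the Gini coefficient,
\begin{equation}\label{eq:giniIF}
\psi_\nu(y)=\frac1\mu\int_0^\infty\big(1-G(\nu)-2S(u)\big)\big(\mathbf 1\{y>u\}-S(u)\big)\,du.
\end{equation}

\subsection{Normal limits}

Call a bound \emph{regular} if its estimation error is $n^{-1}\sum_i\varphi(W_i)+o_p(n^{-1/2})$, where $\varphi$ is the efficient influence function in the nonparametric model, and the ordinary bootstrap is consistent. Let $S_L$ and $S_U$ be the survival functions of $L$ and $U$, and let $Y_t=\max\{L,\min(t,U)\}$.

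\begin{theorem}\label{th:normal}
Suppose $EU^{2r}<\infty$.
\begin{enumerate}
\item[(a)] Both bounds on the generalized entropy, Atkinson and Kolm indices are regular. So is the upper bound on every rank-dependent index with strictly concave $h$, including the Gini coefficient.
\item[(b)] The lower Gini bound is attained by some $Y_t$. It equals $1-\rho$, where $\rho$ is the unique solution of
\begin{equation}\label{eq:rho}
\int_0^\infty\max\{S_L^2-\rho S_L,\ S_U^2-\rho S_U\}\,dy=0.
\end{equation}
It is regular if and only if the set
\[
T=\{y\ge0:S_L(y)+S_U(y)=\rho,\ \ 0<S_L(y)<S_U(y)\}
\]
has length zero. Otherwise its limit is the minimum of two distinct, jointly normal, centered variables, and so has negative mean.
\end{enumerate}
In every regular case, $\varphi(W)=\psi_\nu(Y)$ almost surely for any completion $Y\sim\nu$ that attains the bound.
\end{theorem}

The asymptotic variance is therefore the one that would apply if the extremal completion were the observed data. A tie, meaning that $T$ has positive length, requires a gap in the support of $L$.

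The last statement of the theorem also shows why finite-support arguments cannot reach these results. The function \eqref{eq:giniIF} is convex and has a kink at each atom of $\nu$. The proof shows that the Gini maximizer is unique and that its completion maximizes $\psi_\nu$ over $[L,U]$. A kink cannot be an interior maximum of a convex function, so every atom of the maximizer is an atom of $L$ or of $U$. If neither has atoms, the maximizer has none.

\subsection{Uniform confidence bounds for the Gini coefficient}

Let $q^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of the $m$-out-of-$n$ bootstrap statistic for $V^{\inf}$. Theorem~\ref{th:limit}, like BGK's Proposition~6, concerns a fixed $P$. The resulting confidence bound is not valid uniformly.

\begin{prop}\label{pr:fail}
Let $\alpha\in(0,1/2)$, $m\to\infty$ and $m/n\to0$. There are laws $P^{(n)}$ on the three intervals $[1,1]$, $[1,4]$ and $[4,4]$, with probabilities bounded away from zero, for which the lower Gini bound satisfies
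\[
\lim_{n\to\infty}\Pr\nolimits_{P^{(n)}}\Big\{V^{\inf}(P_n)-q^*_{1-\alpha}/\sqrt n\le V^{\inf}(P^{(n)})\Big\}<\tfrac12.
\]
\end{prop}

The following construction avoids this problem and needs no resampling. Let $\hat\nu$ be the empirical law of the maximizer in Theorem~\ref{th:lp}(a), and let $\hat\nu_t$ be that of $\mathbf y(t)$. Put $\sigma^2(\nu)=\nu\psi_\nu^2$ and $\bar\sigma=\max(\sigma,\sigma_0)$. The constant $\sigma_0>0$ may be arbitrarily small and guards against zero variance. With $z_{1-\alpha}$ the standard normal quantile, define
\[
\underline C_n=\inf_{t\ge0}\Big\{G(\hat\nu_t)-\frac{z_{1-\alpha}\,\bar\sigma(\hat\nu_t)}{\sqrt n}\Big\},\qquad
\overline C_n=G(\hat\nu)+\frac{z_{1-\alpha}\,\bar\sigma(\hat\nu)}{\sqrt n}.
\]

\begin{theorem}\label{th:unif}
Let $\alpha\in(0,1/2)$. Let $\mathcal P$ be any family of laws under which $EL$ is bounded away from zero and $U^2$ is uniformly integrable. Then
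\[
\liminf_n\inf_{P\in\mathcal P}\Pr\{\underline C_n\le V^{\inf}(P)\}\ge1-\alpha,\qquad
\liminf_n\inf_{P\in\mathcal P}\Pr\{\overline C_n\ge V^{\sup}(P)\}\ge1-\alpha.
\]
Uniformly over $\mathcal P$, each confidence bound is within $O_p(n^{-1/2})$ of the corresponding sample bound. Also uniformly, with $\varphi=\psi_\nu^\vee$ for the population maximizer $\nu$,
\[
G(\hat\nu)-V^{\sup}(P)=P_n\varphi+o_p(n^{-1/2}),\qquad\sigma^2(\hat\nu)=P\varphi^2+o_p(1).
\]
\end{theorem}

Thus $[\underline C_n,\overline C_n]$ covers the whole identified set with uniform asymptotic probability at least $1-2\alpha$. The upper confidence bound is asymptotically exact whenever $P\varphi^2\ge\sigma_0^2$.

\section{Conclusion}\label{sec:con}

Inference on sharp inequality bounds does not depend on the bounds being attained by finitely supported distributions. Under a moment condition, the $\sqrt n$ theory extends to continuous, heaped and unbounded interval data. Without auxiliary information, normal inference applies to the Gini, generalized entropy, Atkinson and Kolm indices except at a tie in the lower Gini bound, where a one-dimensional search restores uniform validity. Quantile ratios under general interval laws, and uniform inference with auxiliary restrictions, are left open.

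\appendix

\section{Proofs of computational results}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
(a) Let $v^*$ be the maximum. Suppose $(v,\mathbf p,\mathbf q)$ is feasible in \eqref{eq:lp}, and let $\mathbf y\in\mathcal I$ have ranks $\pi(i)$. Then
\[
\mathbf c(v)^\top\mathbf y^\uparrow=\sum_ic_{\pi(i)}(v)y_i\le\sum_i(p_i+q_{\pi(i)})\le0.
\]
Hence $G_n(\mathbf y)\le v$, and so $v\ge v^*$.

Next we show that $c_j(v^*)$ is nondecreasing in $j$. Take $0<y_1<\dots<y_n$ with positive denominator. A small transfer from coordinate $j$ to coordinate $j+1$ cannot lower $G_n$. Differentiating gives $c_{j+1}(G_n(\mathbf y))\ge c_j(G_n(\mathbf y))$. Now let $\mathbf y$ tend to a sorted maximizer.

By the rearrangement inequality,
\[
0=\max_{\mathbf y\in\mathcal I}\mathbf c(v^*)^\top\mathbf y^\uparrow
=\max_{\mathbf y\in\mathcal I}\max_\pi\sum_ic_{\pi(i)}(v^*)y_i
=\max_\pi\sum_i\max\{c_{\pi(i)}(v^*)L_i,\ c_{\pi(i)}(v^*)U_i\}.
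\]
The last expression is an assignment problem. An optimal solution $(\mathbf p,\mathbf q)$ of its linear-programming dual makes $v^*$ feasible in \eqref{eq:lp}. Given an optimal $\pi$, set $y_i=U_i$ if $c_{\pi(i)}(v^*)>0$ and $y_i=L_i$ otherwise. Then $\mathbf c(v^*)^\top\mathbf y^\uparrow\ge0$, so $\mathbf y$ is a maximizer.

(b) Given $\mathbf y\in\mathcal I$, choose $t\in[\min_iL_i,\max_iU_i]$ with $\sum_iy_i(t)=\sum_iy_i$. Let $g$ be convex on $\RR$, with subgradient $\gamma$ at $t$. In each of the cases $t<L_i$, $t\in[L_i,U_i]$ and $t>U_i$, we have $g(y_i)-g(y_i(t))\ge\gamma(y_i-y_i(t))$. Summing shows that $\mathbf y$ majorizes $\mathbf y(t)$, so $G_n(\mathbf y(t))\le G_n(\mathbf y)$. Between consecutive interval limits, $G_n(\mathbf y(t))$ is a ratio of affine functions of $t$ and is therefore monotone.
\end{proof}

\section{Proofs of results in Section~\ref{sec:asy}}

\subsection{Notation and stability of the feasible set}

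For $\phi\in\TT$ and $\nu$ in the span of $\MM_K$, Fubini's theorem gives
\[
\nu\phi=\sum_x\Big(\phi(x,\underline y)\,\nu(X=x)+\int_\YY\partial_y\phi(x,y)\,\nu(X=x,Y\ge y)\,dy\Big).
\]
Consequently
\begin{equation}\label{eq:dual}
\|\nu\|=\sup_{\|\phi\|_*\le1}\nu\phi,\qquad|\phi(x,y)|\le\omega(y)\|\phi\|_*.
\end{equation}
By dominated convergence, $\nu\mapsto\nu\phi$ is continuous on the compact set $\MM_K$. This is true for every finite $K$.

The joint laws of $(W,Y)$ with $W\sim Q$ and $L\le Y\le U$ form a convex, tight and closed set. Hence $\MM(Q)$ is convex and weakly compact. Its members satisfy $\|\nu\|\le\|Q\|$. Taking $Y$ to be the smallest maximizer of $\phi(X,\cdot)$ on $[L,U]$ gives
\begin{equation}\label{eq:support}
\max_{\nu\in\MM(Q)}\nu\phi=Q\phi^\vee.
\end{equation}

We use the minimax theorem of \citet{Fan} in the following form. Let $C$ be compact and convex, and let $E$ be convex. If $\Gamma:C\times E\to\RR$ is continuous and concave in its first argument and convex in its second, then $\max_C\inf_E\Gamma=\inf_E\max_C\Gamma$.

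\begin{proof}[Proof of Theorem~\ref{th:lip}]
By \eqref{eq:dual},
\begin{equation}\label{eq:veelip}
|\phi^\vee-\tilde\phi^\vee|\le\omega(U)\|\phi-\tilde\phi\|_*.
\end{equation}
So both sides of \eqref{eq:key} are continuous in $\phi$. By density, we may assume that each $\phi(x,\cdot)$ is piecewise linear with finitely many pieces and is constant outside a bounded set. We treat one label at a time and suppress it. Subtracting $\phi(\underline y)$ from $\phi$ changes $H\phi^\vee$ by at most $|\phi(\underline y)|\,\|H\|$, so we may also assume $\phi(\underline y)=0$. Then
\[
H\phi^\vee=\int_\RR H\big(\mathbf 1\{s>0\}-\mathbf 1\{\phi^\vee<s\}\big)\,ds.
\]

Discard the finitely many values that $\phi$ takes at its knots and at the ends of $\YY$. For any other $s$, the set $\{\phi<s\}$ has finitely many components. Each solution of $\phi(y)=s$ is an end of exactly one of them. The event $\phi^\vee<s$ occurs if and only if $[L,U]$ lies in one component.

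In what follows, write $b=\infty$ and $1/\omega(b)=0$ for a component that extends to the top of $\YY$. If $s>0$, one component is $[\underline y,b)\cap\YY$. Together with the term $\mathbf 1\{s>0\}$ it contributes $H(U\ge b)$, which is at most $\|H\|/\omega(b)$ in absolute value. Every other component has the form $(a,b)\cap\YY$ and contributes $-H(L>a,U<b)$. For $a<a'<b$,
\[
\mathbf 1\{L\ge a',U<b\}=\mathbf 1\{L\ge a',U\ge a'\}-\mathbf 1\{L\ge a',U\ge b\}.
\]
Letting $a'\downarrow a$ bounds this contribution by $\|H\|(1/\omega(a)+1/\omega(b))$. Therefore
\[
|H\phi^\vee|\le\|H\|\int_\RR\ \sum_{y:\,\phi(y)=s}\frac1{\omega(y)}\,ds=\|H\|\int_\YY\frac{|\phi'(y)|}{\omega(y)}\,dy,
\]
by a change of variable on each linear piece. This proves \eqref{eq:key}.

For $\nu\in\MM(Q)$, the minimax theorem with \eqref{eq:dual} and \eqref{eq:support} gives
\[
\min_{\nu'\in\MM(Q')}\|\nu-\nu'\|=\sup_{\|\phi\|_*\le1}(\nu\phi-Q'\phi^\vee)\le\sup_{\|\phi\|_*\le1}(Q-Q')\phi^\vee\le\|Q-Q'\|.
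\]
Exchanging $Q$ and $Q'$ completes the proof.
\end{proof}

We record three consequences. First, $(H,\phi)\mapsto H\phi^\vee$ is jointly continuous on $\mathbb D\times\TT$. To see this, approximate $H$ from the span of $\mathcal Q$ and use \eqref{eq:key} and \eqref{eq:veelip}.

Second, suppose $\|Q_n-P\|\to0$. Every sequence $\nu_n\in\MM(Q_n)$ then has a subsequence converging in $\MM_K$ to a member of $\MM(P)$. Conversely, every member of $\MM(P)$ is the limit of such a sequence.

Third, under the Slater condition there is $c_0>0$ such that
\begin{equation}\label{eq:slater}
\max_{\nu\in\MM(Q)}(-\lambda^\top\nu f_\theta)\ge c_0|\lambda|\qquad\text{for all }\lambda\in\KK^\circ\text{ and all }\eta\text{ near }\eta_0.
\end{equation}
At $\eta_0$ this holds with $2c_0$ in place of $c_0$: choose $\nu$ and $\kappa\in\KK$ with $\nu f_{\theta_0}-\kappa=-2c_0\lambda/|\lambda|$. Theorem~\ref{th:lip} extends it to nearby $\eta$. The minimax theorem then gives $\max_\nu\inf_{\lambda\in\KK^\circ}(-\lambda^\top\nu f_\theta)=0$. So, for $\eta$ near $\eta_0$, the compact set $\mathcal C(\eta)$ is nonempty and $V(\eta)$ is attained.

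\subsection{Objective verification}

\begin{proof}[Proof of Proposition~\ref{pr:index}]
\emph{Smoothness.} Suppose $\theta\mapsto g_\theta$ is continuously differentiable into $\TT$. Then $\nu g_\theta$ is continuous and smooth everywhere, because
\[
\nu''g_{\theta''}-\nu'g_{\theta'}=(\nu''-\nu')g_{\theta''}+\nu'(g_{\theta''}-g_{\theta'}).
\]
Continuously differentiable functions of smooth functionals are smooth. This covers $R$, the mean, the moment indices (also under \eqref{eq:moving}) and part~(b).

The functional $\int h(S)$ is continuous by dominated convergence. We claim its gradient is $y\mapsto\int_0^yh'(S)$. Write $S_1,S_2$ for the survival functions under $\nu',\nu''$. The remainder is at most a constant times
\[
\|\nu''-\nu'\|\int_\YY\omega(y)^{-1}\sup_{s\text{ between }S_1(y)\text{ and }S_2(y)}|h'(s)-h'(S(y))|\,dy.
\]
The integral tends to zero, since $S_1,S_2\to S$ almost everywhere. Under \eqref{eq:moving}, $\int h(S)$ is a linear combination, with coefficients continuously differentiable in $\theta$, of the terms $h(\nu(X\ge x))$ and $\int_0^1h(\nu(X>x)+\nu(X=x,Y>y))\,dy$. The same argument applies to each.

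The Hoover numerator $\int_\mu^\infty S$ is continuous. With $\mu_1,\mu_2$ the means under $\nu',\nu''$, its increment is $\int_{\mu_1}^\infty(S_2-S_1)-\int_{\mu_1}^{\mu_2}S_2$. If $S$ is continuous at $\mu$, this equals
\[
\int_\mu^\infty(S_2-S_1)-S(\mu)(\mu_2-\mu_1)+o(\|\nu''-\nu'\|),
\]
which proves (c). In all cases the gradients are bounded, because $h'$ and $S$ are bounded and the relevant moments range over a compact set.

\emph{Convexity.} For both signs of $F$, it suffices to make $B\cdot(\JJ-v)$ concave under mixing with one choice of $B$, and convex under averaging with another.

For a rank-dependent index, $\mu(\JJ-v)=\int(h(S)-vS)$ is concave under mixing. It is convex under averaging because $\int h(S)=\sup_\zeta E[Yh'(\zeta)]$, where $\zeta$ ranges over variables uniform on $[0,1]$.

For generalized entropy, $\mu(\JJ-v)=E[\mu e_\beta(Y/\mu)]-v\mu$ is convex under averaging, since $(y,\mu)\mapsto\mu e_\beta(y/\mu)$ is jointly convex. For mixing take $B=\mu^\beta$. Then $B\cdot(\JJ-v)$ equals
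\begin{equation}\label{eq:GE}
\log\mu-E\log Y-v,\qquad EY\log Y-\mu\log\mu-v\mu,\qquad\frac{EY^\beta-\{1+\beta(\beta-1)v\}\mu^\beta}{\beta(\beta-1)}
\end{equation}
for $\beta=0$, $\beta=1$ and other $\beta$, respectively. The term in braces equals $E(Y/\mu)^\beta>0$ at an attained value $v$, so it is positive nearby. Each expression is thus linear in $\nu$ plus a strictly concave function of $\mu$.

For the Atkinson index take $B=\mu$; the power mean $M_\beta$ is convex under mixing and concave under averaging. For the Kolm index take $B=1$; the term $\log Ee^{-\beta Y}$ is concave under mixing and convex under averaging. The map \eqref{eq:moving} is affine in $Y$, so it preserves all these properties.
\end{proof}

\subsection{Local sensitivity and differentiability}

The next lemma moves a feasible distribution to a nearby feasible set. The move has the same order as the change in inputs, so that a smooth index can be linearized along it. At the same time it achieves the gain predicted by the multipliers.

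\begin{lemma}\label{lem:move}
Let Assumption~\ref{as:tail} and the Slater condition hold. Suppose that $\eta_n=(Q_n,\theta_n)$ and $\eta_n'=(Q_n',\theta_n')$ tend to $\eta_0$, that $t_n\downarrow0$, and that $(\eta_n'-\eta_n)/t_n\to(H,\vartheta)$. Let $\nu_n\in\mathcal C(\eta_n)$ converge weakly to $\nu$, and let $\psi\in\TT$. Put $\Lambda=\{\lambda\in\KK^\circ:P(\psi-\lambda^\top f_{\theta_0})^\vee=\nu\psi\}$, and take a real number
\[
\gamma<\inf_{\lambda\in\Lambda}\big\{H(\psi-\lambda^\top f_{\theta_0})^\vee-\lambda^\top\dot R_\nu\vartheta\big\},
\]
where $\inf\varnothing=+\infty$. Then there is $M<\infty$ such that, for all large $n$, some $\nu_n'\in\mathcal C(\eta_n')$ satisfies
\[
\|\nu_n'-\nu_n\|\le Mt_n,\qquad(\nu_n'-\nu_n)\psi\ge\gamma t_n.
\]
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence there are then $M_n\to\infty$ such that no $\nu_n'$ works with $M=M_n$. For $\nu'\in\MM(Q_n')$ and $(\phi,\lambda)\in\TT\times\KK^\circ$, consider
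\[
(\nu'-\nu_n)(\psi+\phi)-\lambda^\top\nu'f_{\theta_n'}+M_nt_n\|\phi\|_*.
\]
By \eqref{eq:dual}, its infimum over $(\phi,\lambda)$ is $(\nu'-\nu_n)\psi$ if $\nu'\in\mathcal C(\eta_n')$ and $\|\nu'-\nu_n\|\le M_nt_n$. Otherwise the infimum is $-\infty$. Its maximum over $\nu'$ is therefore below $\gamma t_n$. By the minimax theorem and \eqref{eq:support}, there are $\phi_n\in\TT$ and $\lambda_n\in\KK^\circ$ such that $\chi_n=\psi+\phi_n-\lambda_n^\top f_{\theta_n'}$ satisfies
\begin{equation}\label{eq:star}
Q_n'\chi_n^\vee-\nu_n(\psi+\phi_n)+M_nt_n\|\phi_n\|_*<\gamma t_n.
\end{equation}

By \eqref{eq:slater}, $Q_n'\chi_n^\vee\ge c_0|\lambda_n|-K\|\psi+\phi_n\|_*$. So \eqref{eq:star} implies $|\lambda_n|\le C(1+\|\phi_n\|_*)$ for a constant $C$.

Put $H_n=(Q_n'-Q_n)/t_n$. Since $\nu_n\in\mathcal C(\eta_n)$, we have $Q_n\chi_n^\vee\ge\nu_n\chi_n$ and $\lambda_n^\top\nu_nf_{\theta_n}\le0$. Substituting these in \eqref{eq:star} and dividing by $t_n$ gives
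\begin{equation}\label{eq:star2}
H_n\chi_n^\vee-\lambda_n^\top\nu_n(f_{\theta_n'}-f_{\theta_n})/t_n+M_n\|\phi_n\|_*<\gamma.
\end{equation}
By \eqref{eq:key}, the first two terms are $O(1+\|\phi_n\|_*)$. As $M_n\to\infty$, it follows that $\|\phi_n\|_*\to0$ and that $\lambda_n$ is bounded.

Pass to a subsequence with $\lambda_n\to\lambda$, so that $\chi_n\to\chi=\psi-\lambda^\top f_{\theta_0}$ in $\TT$. Drop the nonnegative third term in \eqref{eq:star} and take limits to get $P\chi^\vee\le\nu\psi$. Since $\nu\in\mathcal C(\eta_0)$, we also have $P\chi^\vee\ge\nu\chi\ge\nu\psi$. Hence $\lambda\in\Lambda$. The same passage to the limit in \eqref{eq:star2} gives $H\chi^\vee-\lambda^\top\dot R_\nu\vartheta\le\gamma$. This contradicts the choice of $\gamma$.
\end{proof}

If $\Phi$ is smooth at $\nu$ with gradient $(\psi,\dot\Phi)$, the measures in Lemma~\ref{lem:move} satisfy
\begin{equation}\label{eq:gain}
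\Phi(\nu_n',\theta_n')\ge\Phi(\nu_n,\theta_n)+t_n(\gamma+\dot\Phi^\top\vartheta)+o(t_n).
\end{equation}
We also use the lemma with the restrictions dropped. It then applies to any convergent sequence $\nu_n\in\MM(Q_n)$ and any $\gamma<H\psi^\vee$, and it gives $\nu_n'\in\MM(Q_n')$.

\begin{proof}[Proof of Theorem~\ref{th:diff}]
Write $\eta_n=(Q_n,\theta_n)$ and $\Delta_n=(V(\eta_n)-V(\eta_0))/t_n$. It suffices to show that every subsequence has a further subsequence along which $\Delta_n\to V'(z)$.

\smallskip\noindent\emph{Step 1. Multipliers and a lower bound.}
Let $\nu\in\mathcal S$. If $\Lambda(\nu)$ were empty, Lemma~\ref{lem:move} with both input sequences equal to $\eta_0$, $\nu_n=\nu$ and $\gamma=1$ would give a feasible improvement on $\nu$, by \eqref{eq:gain}. So $\Lambda(\nu)$ is nonempty. By \eqref{eq:Lambda} and \eqref{eq:slater}, its elements satisfy $c_0|\lambda|\le2K\|\psi_\nu\|_*$. Moving $\nu$ from $\eta_0$ to $\eta_n$ gives
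\begin{equation}\label{eq:low}
\liminf\Delta_n\ge\sup_{\nu\in\mathcal S}\ \inf_{\lambda\in\Lambda(\nu)}D_z(\nu,\lambda)>-\infty.
\end{equation}

\smallskip\noindent\emph{Step 2. Localization and case (ii).}
Let $\nu_n$ be optimal at $\eta_n$, and pass to a subsequence with $\nu_n\to\bar\nu\in\mathcal C(\eta_0)$. By continuity and \eqref{eq:low}, $F(\bar\nu,\theta_0)=\lim V(\eta_n)\ge V(\eta_0)$. Hence $\bar\nu\in\mathcal S$ and $V(\eta_n)\to V(\eta_0)$. Moving $\nu_n$ from $\eta_n$ back to $\eta_0$, in direction $-z$, gives
\[
\limsup\Delta_n\le\sup_{\lambda\in\Lambda(\bar\nu)}D_z(\bar\nu,\lambda).
\]
Under (ii), this and \eqref{eq:low} prove the claim.

\smallskip\noindent\emph{Step 3. Duality in case (i).}
Fix a large $n$, and let $\Psi=B\cdot(F-V(\eta_n))$, evaluated at $\theta_n$. Consider
\[
E=\{(s,u)\in\RR\times\RR^k:s\le\Psi(\nu)\text{ and }R(\nu,\theta_n)-u\in\KK\text{ for some }\nu\in\MM(Q_n)\}.
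\]
Two members of $\MM(Q_n)$ can be mixed. They can also be realized as completions of one $W$, conditionally independent given $W$, and then averaged. The map $R$ is affine under both operations, so (i) makes $E$ convex.

The set $E$ contains $(0,0)$ but no point $(s,0)$ with $s>0$. Hence some $(\xi_0,\xi_n)\ne0$ has $\xi_0s-\xi_n^\top u\le0$ on $E$. The form of $E$ forces $\xi_0\ge0$ and $\xi_n\in\KK^\circ$, and \eqref{eq:slater} excludes $\xi_0=0$. Normalize $\xi_0=1$ and put $\mathcal L_\xi=F-\xi^\top R/B$. Then
\begin{equation}\label{eq:lag}
\mathcal L_{\xi_n}(\nu,\theta_n)\le V(\eta_n)\qquad\text{for all }\nu\in\MM(Q_n).
\end{equation}
By \eqref{eq:slater}, $c_0|\xi_n|\le\max_{\MM(Q_n)}|\Psi|$, which is bounded in $n$. The same reasoning shows that $\Xi$ is bounded. Pass to a subsequence with $\xi_n\to\bar\xi$. Taking limits in \eqref{eq:lag} shows that $\bar\xi\in\Xi$.

\smallskip\noindent\emph{Step 4. The derivative in case (i).}
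Let $\nu\in\mathcal S$ and $\xi\in\Xi$. Feasibility of $\nu$ and the definition of $\Xi$ give $\xi^\top R(\nu,\theta_0)=0$. So $\mathcal L_\xi$ has the same gradient at $\nu$ as $F-\lambda^\top R$ with $\lambda=\xi/B(\nu,\theta_0)$. Write $\delta(\nu,\xi)=D_z(\nu,\lambda)$.

Fix $\xi\in\Xi$ and $\varepsilon>0$. Apply \eqref{eq:gain} to $\mathcal L_\xi$ with the restrictions dropped, moving $\nu_n$ into $\MM(P)$. This gives
\[
V(\eta_0)\ge\mathcal L_\xi(\nu_n',\theta_0)\ge\mathcal L_\xi(\nu_n,\theta_n)-t_n(\delta(\bar\nu,\xi)+\varepsilon)+o(t_n).
\]
Since $\nu_n$ is feasible, $\mathcal L_\xi(\nu_n,\theta_n)\ge V(\eta_n)$. Hence $\limsup\Delta_n\le\inf_{\xi\in\Xi}\delta(\bar\nu,\xi)$.

Now fix $\nu\in\mathcal S$. Apply \eqref{eq:gain} to $\mathcal L_{\bar\xi}$ with the restrictions dropped, moving $\nu$ into $\MM(Q_n)$. Along this move $R/B$ changes by $O(t_n)$, so replacing $\bar\xi$ by $\xi_n$ changes the increment by $o(t_n)$. With \eqref{eq:lag},
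\[
V(\eta_n)\ge\mathcal L_{\xi_n}(\nu_n',\theta_n)\ge\mathcal L_{\xi_n}(\nu,\theta_0)+t_n(\delta(\nu,\bar\xi)-\varepsilon)+o(t_n).
\]
Since $\mathcal L_{\xi_n}(\nu,\theta_0)\ge V(\eta_0)$, we get $\liminf\Delta_n\ge\sup_{\nu\in\mathcal S}\delta(\nu,\bar\xi)$. The claim follows from
\[
\inf_{\xi\in\Xi}\delta(\bar\nu,\xi)\le V'(z)\le\sup_{\nu\in\mathcal S}\delta(\nu,\bar\xi).
\]

In both cases the gradients and multipliers are bounded. By \eqref{eq:key}, the linear maps $z\mapsto D_z(\nu,\lambda)$ have uniformly bounded norms, so $V'$ is Lipschitz.
\end{proof}

\subsection{Proof of the main asymptotic theorem}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
\emph{Step 1. The delta method.}
Let $C\subset\mathbb H$ be compact and let $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. If $0<t<\varepsilon'$, $z$ is within $\varepsilon'$ of $C$, and $\eta=\eta_0+tz\in\mathcal Q\times\RR^d$, then
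\[
|V(\eta)-V(\eta_0)-tV'(z)|\le\varepsilon t,
\]
and every optimizer at $\eta$ is within $\varepsilon$ of $\mathcal S$ in a fixed metric for weak convergence. Otherwise, a sequence of violations would have a subsequence contradicting Theorem~\ref{th:diff} or Step~2 of its proof. Therefore, for random $\eta_n$ such that $(\eta_n-\eta_0)/t_n$ is asymptotically tight,
\begin{equation}\label{eq:delta}
t_n^{-1}[V(\eta_n)-V(\eta_0)]=V'\big(t_n^{-1}(\eta_n-\eta_0)\big)+o_p(1),
\end{equation}
and the optimizers approach $\mathcal S$ in probability.

Taking $\eta_n=\hat\eta$ for both signs of $F$ gives the first claim. If $m/n\to0$, then $\sqrt m(\hat\eta-\eta_0)$ and $\sqrt m[V(\hat\eta)-V(\eta_0)]$ are $o_p(1)$. Hence \eqref{eq:delta} and the Lipschitz property give
\[
\sqrt m\,[V(\eta_m^*)-V(\hat\eta)]=V'\big(\sqrt m(\eta_m^*-\hat\eta)\big)+o_p(1).
\]
If $m=n$ and $V'$ is linear, the same identity follows by subtracting two instances of \eqref{eq:delta}. The bootstrap claims now follow from Assumption~\ref{as:clt}.

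\smallskip\noindent\emph{Step 2. Exact sample bounds.}
Let $\nu\in\MM(P_n)$ be optimal, and consider a label held by $N$ units. Take the $N$ quantiles, of orders $(j-\frac12)/N$, of the law of $Y$ given that label. A closed interval of conditional probability at least $j/N$ contains at least $j$ of these quantiles, counted with multiplicity.

The union of any $j$ of the units' intervals is a disjoint union of closed intervals. Each of these has conditional probability at least $1/N$ times the number of unit intervals it contains. So the union contains at least $j$ quantiles. By Hall's theorem, the quantiles can be matched to the units so that each lies in its unit's interval.

Doing this for every label gives an exact completion of the sample. Its empirical law $\nu^\circ$ satisfies
\[
\|\nu^\circ-\nu\|\le n^{-1}\max_i\omega(U_i)=o_p(n^{-1/2}),
\]
because $E\omega(U)^2<\infty$. By smoothness, the compact set $\mathcal S$ has a finite open cover on each member of which $F$ is Lipschitz. By Step~1, $\nu$ and $\nu^\circ$ lie in a common member with probability tending to one. The exact maximum lies between $F(\nu^\circ,\hat\theta)$ and $F(\nu,\hat\theta)$, which proves the claim. The same argument applies to resamples, since each resampled $U$ has marginal law equal to that of $U$.
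\end{proof}

\section{Proofs of results in Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
\emph{Step 1. A criterion for regularity.}
Let $F=\pm\JJ$. For $\nu\in\mathcal S$, put $\varphi_\nu=\pm(\pm\psi_\nu)^\vee$ with the same sign. Nonemptiness of $\Lambda(\nu)$ means $P\varphi_\nu=\nu\psi_\nu=0$. Hence $\varphi_\nu(W)=\psi_\nu(Y)$ almost surely for every completion $Y\sim\nu$.

Suppose each $\varphi_\nu$, $\nu\in\mathcal S$, equals one function $\varphi$ almost surely. Being continuous, they then agree on the support of $P$. The derivative of the bound is thus $H\varphi$ for every signed measure $H$ of total mass zero carried by that support. Applying \eqref{eq:delta} to the sample and to the ordinary resample gives the linear expansion and bootstrap consistency. Along the submodels $(1+tg)P$, with $g$ bounded and $Pg=0$, the derivative is $P(g\varphi)$. So $\varphi$ is the efficient influence function \citep[Section~25.3]{vdV}, and the bound is regular.

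\smallskip\noindent\emph{Step 2. Part (a).}
For an upper bound $v$, the set $\mathcal S$ consists of the maximizers of $B\cdot(\JJ-v)$ over the convex set $\MM(P)$, and the maximum is zero. If $h$ is strictly concave, so is $\int(h(S)-vS)$, and the maximizer is unique.

For generalized entropy, \eqref{eq:GE} is linear in $\nu$ plus a strictly concave function of $\mu$. All maximizers therefore share the mean and the value of the index, and these determine $\psi_\nu$. The Kolm index is handled in the same way, with $Ee^{-\beta Y}$ in place of $\mu$.

For a lower bound, let $Y_1$ and $Y_2$ be minimizing completions of the same $W$, with means $\mu_1$ and $\mu_2$. Their average is a completion. Divided by its mean, it is a strict convex combination of $Y_1/\mu_1$ and $Y_2/\mu_2$. Strict convexity of $e_\beta$ then forces $Y_1/\mu_1=Y_2/\mu_2$ almost surely. Now
\[
\psi_\nu(Y)=e_\beta(Y/\mu)-\JJ(\nu)-(Y/\mu-1)\,E[(Y/\mu)e_\beta'(Y/\mu)]
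\]
depends only on $Y/\mu$ and its law, where $ue_\beta'(u)$ is read as $0$ at $u=0$. So Step~1 applies. For the Kolm index the same argument works with $Y-\mu$ in place of $Y/\mu$. An Atkinson index is a smooth, strictly increasing transformation of a generalized entropy index, so it inherits both conclusions.

\smallskip\noindent\emph{Step 3. The Gini minimizers.}
We have $1-G=\int S^2/\int S$. Put $\rho=1-V^{\inf}>0$. Then $\int(S^2-\rho S)\le0$ on $\MM(P)$, with equality exactly at the minimizers.

Every completion has $S_L\le S\le S_U$. On that range, the strictly convex function $s^2-\rho s$ is maximized only at an end. Its values at the two ends differ by $(S_U-S_L)(S_U+S_L-\rho)$. Let
\[
t_1=\inf\{y\ge0:S_L+S_U\le\rho\},\qquad t_2=\inf\{y\ge0:S_L+S_U<\rho\}.
\]
On $[t_1,t_2)$ the nonincreasing functions $S_L$ and $S_U$ have a constant sum. So they are constants $s_L\le s_U$ there, with $s_L+s_U=\rho$.

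The survival function of $Y_t$ is $S_U$ on $[0,t)$ and $S_L$ on $[t,\infty)$. For $t\in[t_1,t_2]$ it attains the pointwise maximum, which gives \eqref{eq:rho}. The root is unique because the left side of \eqref{eq:rho} is strictly decreasing in $\rho$. Any minimizer must attain the pointwise maximum almost everywhere. Since survival functions are monotone, the minimizers are exactly the laws $\nu_t$ of $Y_t$ for $t\in[t_1,t_2]$.

\smallskip\noindent\emph{Step 4. Ties.}
If $t_1=t_2$ or $s_L=s_U$, the minimizer is unique and Step~1 applies. Otherwise, write $\varphi_t=\psi_{\nu_t}(Y_t)$ and $\mu_t=EY_t$.

Suppose first that $s_L=0$. Then \eqref{eq:rho} reads $\int_0^{t_2}S_U(S_U-\rho)=0$, and the integrand is nonnegative. So $S_U=\rho$ on $[0,t_2)$ and $Y_t=t\mathbf 1\{U>0\}$. By \eqref{eq:giniIF}, $\varphi_t=\rho-\mathbf 1\{U>0\}$ for all $t\in[t_1,t_2]$, and Step~1 applies again.

The remaining case, $t_1<t_2$ and $0<s_L<s_U$, is exactly the case in which $T$ has positive length. Fix $\tau\in(t_1,t_2)$. By \eqref{eq:giniIF}, both $\mu_t$ and $\mu_t\varphi_t$ are affine in $t\in[t_1,t_2]$, with respective slopes
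\[
s_U-s_L\qquad\text{and}\qquad(s_U-s_L)\big(\rho-\mathbf 1\{U>\tau\}-\mathbf 1\{L>\tau\}\big).
\]
Each $\varphi_t$ is therefore a convex combination of $\varphi_{t_1}$ and $\varphi_{t_2}$. By \eqref{eq:delta}, the limit of the estimator is $\min(Z_1,Z_2)$, where $Z_j$ is the limit of $\sqrt nP_n\varphi_{t_j}$.

Suppose $\varphi_{t_1}=\varphi_{t_2}$ almost surely. Comparing slopes gives $\varphi_\tau=\rho-\mathbf 1\{U>\tau\}-\mathbf 1\{L>\tau\}$. This is smaller on $\{L>\tau\}$ than on $\{L\le\tau<U\}$, and both events have positive probability. But $Y_\tau>\tau$ on the first event and $Y_\tau=\tau$ on the second. On $[\tau,\infty)$ the function $\psi_{\nu_\tau}$ has slope $(\rho-2S_L)/\mu_\tau>0$, so $\varphi_\tau$ must be larger on the first event. This is a contradiction. Hence $Z_1\ne Z_2$, and $E\min(Z_1,Z_2)=-\frac12E|Z_1-Z_2|<0$. In particular the bound is not regular.
\end{proof}

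\begin{proof}[Proof of Proposition~\ref{pr:fail}]
Put $s_1=\Pr(L=4)$, $s_2=\Pr(U=4)$ and $g(s)=3s(1-s)/(1+3s)$. The Gini coefficient of $Y_t$ is a ratio of affine functions of $t\in[1,4]$. So, for the population and for every sample, the lower bound is $\min\{g(s_1),g(s_2)\}$.

The derivative $g'$ is positive below $1/3$ and negative above it. Choose $s_1<1/3<s_2$ with $g(s_1)=g(s_2)$. The joint normal limit $(Z_1,Z_2)$ of $\sqrt n(g(\hat s_j)-g(s_j))$, $j=1,2$, has correlation
\[
-\Big(\frac{s_1(1-s_2)}{s_2(1-s_1)}\Big)^{1/2}.
\]
This tends to $-1$ as $s_1,s_2\to1/3$. Fix the pair close enough to $1/3$ that $\Pr(Z_1>0,Z_2>0)<\alpha$. The $(1-\alpha)$-quantile $q$ of $\min(Z_1,Z_2)$ is then unique and negative.

Define $P^{(n)}$ by replacing $s_2$ with $s_2-(mn)^{-1/4}$. The second branch then exceeds the first by an amount of order $(mn)^{-1/4}$. This gap is large relative to $n^{-1/2}$, so $\sqrt n[V^{\inf}(P_n)-V^{\inf}(P^{(n)})]\Rightarrow Z_1$. It is small relative to $m^{-1/2}$, so $\sqrt m(g(\hat s_2)-g(\hat s_1))\to0$ in probability. The bootstrap statistic therefore converges conditionally to $\min(Z_1,Z_2)$, and $q^*_{1-\alpha}\to q$ in probability. The coverage tends to $\Pr(Z_1\le q)<1/2$.
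\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}]
We argue along an arbitrary sequence of laws in $\mathcal P$ and suppress its index. The population bounds are attained, since Assumption~\ref{as:tail} holds with $r=2$.

\smallskip\noindent\emph{Step 1. An identity and a compactness property.}
Let $\nu$ and $\nu_1$ have positive means $\mu,\mu_1$ and survival functions $S,S_1$. Expanding $S_1^2$ around $S$ and using \eqref{eq:giniIF} gives
\begin{equation}\label{eq:identity}
\mu_1\,[G(\nu_1)-G(\nu)]=\mu\,\nu_1\psi_\nu-\|S_1-S\|_2^2.
\end{equation}
Also, $|\psi_\nu(y)|\le2(1+y/\mu)$.

By uniform integrability, there is a continuous increasing $\Theta\ge0$ with $\Theta(u)/u^2\to\infty$ and $\sup_{\mathcal P}E\Theta(U)<\infty$. Let $c=\frac12\inf_{\mathcal P}EL$ and $\varepsilon>0$. By the Markov and Chebyshev inequalities, there is $C$ such that, for large $n$ and with probability at least $1-\varepsilon$, both $\MM(P)$ and $\MM(P_n)$ lie in
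\[
\mathcal N=\{\nu:\nu\Theta\le C,\ \mu\ge c\}.
\]
This set is weakly compact. On it, $\mu$ and $G$ are continuous. So is $\sigma$, because the functions $\psi_\nu$ converge locally uniformly and have a common linear envelope. The map $\nu\mapsto S\in L^2$ is continuous and injective on $\mathcal N$. Hence $\mu$ and $\sigma$ are bounded on $\mathcal N$ and uniformly continuous in the $L^2$ distance between survival functions. Boundedness of $\sigma$, with Theorem~\ref{th:lp}, proves the $O_p(n^{-1/2})$ claim.

\smallskip\noindent\emph{Step 2. An i.i.d.\ completion.}
Let $\nu\in\MM(P)$, and let $(W_i,Y_i)$ be i.i.d.\ with $Y_i\sim\nu$ and $L_i\le Y_i\le U_i$. Let $\tilde\nu$ be the empirical law of the $Y_i$, with survival function $\tilde S$. Then $E\|\tilde S-S\|_2^2=n^{-1}\int S(1-S)\le\mu/n$. Step~1 gives
\begin{equation}\label{eq:oracle}
G(\tilde\nu)-G(\nu)=\tilde\nu\psi_\nu+o_p(n^{-1/2}),\qquad\sigma(\tilde\nu)-\sigma(\nu)=o_p(1).
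\end{equation}
The variables $\psi_\nu(Y_i)^2$ are uniformly integrable. By Lindeberg's theorem, $\sqrt n\,\tilde\nu\psi_\nu\Rightarrow N(0,\sigma_\infty^2)$ along any subsequence with $\sigma(\nu)\to\sigma_\infty\ge0$.

\smallskip\noindent\emph{Step 3. The lower bound.}
Step~3 of the proof of Theorem~\ref{th:normal} uses only attainment and $EU<\infty$. So the lower bound is attained by $Y_t$ for a nonrandom $t$. Apply Step~2 with $Y_i=y_i(t)$, so that $\tilde\nu=\hat\nu_t$. Then
\[
\sqrt n\,(\underline C_n-V^{\inf})\le\sqrt n\,\tilde\nu\psi_\nu-z_{1-\alpha}\bar\sigma(\nu)+o_p(1).
\]
Since $\bar\sigma(\nu)=\max\{\sigma(\nu),\sigma_0\}$, the right side is nonpositive with limiting probability at least $1-\alpha$.

\smallskip\noindent\emph{Step 4. The upper bound.}
Now let $\nu$ be the population maximizer. For $\nu'\in\MM(P)$, apply \eqref{eq:identity} to $\nu_1=(1-s)\nu+s\nu'$ and let $s\downarrow0$. This gives $\nu'\psi_\nu\le0$. By \eqref{eq:support}, $P\varphi=0$, and so $\psi_\nu(Y_i)=\varphi(W_i)$ almost surely. Hence
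\[
\tilde\nu\psi_\nu=P_n\varphi\ge\hat\nu\psi_\nu.
\]
Since $G(\hat\nu)\ge G(\tilde\nu)$, \eqref{eq:oracle} gives $G(\hat\nu)-V^{\sup}\ge P_n\varphi+o_p(n^{-1/2})$. On the other hand, with $\hat\mu$ and $\hat S$ the mean and survival function of $\hat\nu$, \eqref{eq:identity} gives
\[
\hat\mu\,[G(\hat\nu)-V^{\sup}]+\|\hat S-S\|_2^2\le\mu\,P_n\varphi.
\]
Together these imply $\|\hat S-S\|_2^2=O_p(n^{-1/2})$. By Step~1, $\hat\mu/\mu\to1$ and $\sigma(\hat\nu)-\sigma(\nu)\to0$ in probability. The last display then yields $G(\hat\nu)-V^{\sup}\le P_n\varphi+o_p(n^{-1/2})$. Since $\sigma^2(\nu)=P\varphi^2$, both expansions in the theorem are proved. Coverage follows as in Step~3.
\end{proof}

\end{document}
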